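\documentclass[11pt]{article}
\usepackage[letterpaper, margin = 1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm, mathtools, amssymb, enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}

\title{Empirical Risk Minimization for $C^{m-1,1}(\R^d)$ Regression\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounding the Lipschitz constant of a derivative regularizes a regression problem without a kernel or a dictionary. \citet{ghmnx} solve the resulting least squares problem over $\dot{C}^{1,1}(\R^d)$ in roughly $n^4$ operations for $n$ samples, and describe the general problem over $\dot{C}^{m-1,1}(\R^d)$ as computationally prohibitive.

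We show that the general problem can be solved in nearly linear time, for all fixed $m$ and $d$, all sample locations, and all convex losses. Given $M$, $\eps$ and $\gamma$, our randomized algorithm returns a function of seminorm at most $(1+\eps)M$ whose empirical risk is at most $\gamma$ above the minimum over the ball of radius $M$. The expected work is $n$ times a polynomial in $\log n$, $1/\eps$ and $\log(1/\gamma)$, regardless of how the samples are spaced. For $\dot{C}^{1,1}(\R^d)$ the work is also polynomial in $d$ when the samples have bounded doubling dimension. As a consequence, we obtain nearly linear time estimators that attain the minimax rate and obey the smoothness bound up to the factor $1+\eps$. The main tool is a relaxation of the smoothness constraint that has logarithmic treewidth and can be rounded with no increase in the risk.
\end{abstract}

\section{Introduction}
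In nonparametric regression, one is given responses $\set{y(a)}_{a \in E}$ at a set $E \subset \R^d$ of $n$ points and seeks a smooth function that fits them. The most direct formulation bounds a derivative and minimizes the empirical risk:
\begin{equation}\label{eq:erm}
\text{minimize} \quad \widehat{R}(f) := \frac{1}{n}\sum_{a \in E} \ell_a(f(a)) \quad \text{subject to} \quad \|f\| := \Lip(\nabla^{m-1} f) \leq M.
\end{equation}
Here each $\ell_a$ is convex. The choice $\ell_a(t) = (t - y(a))^2$ gives least squares, and other choices give quantile, Huber and logistic regression. The functions with $\|f\| < \infty$ form the class $\dot{C}^{m-1,1}(\R^d)$.

Estimators of this type are a standard example in empirical process theory \citep{vandegeer}. Computing them is harder, because the constraint concerns a function on all of $\R^d$. When $m = 1$, it reduces to one inequality for each pair of samples. \citet*{gkk} use this to reach additive error $\gamma$ in time $\gamma^{-O(\lambda)} n \log^3 n$, where $\lambda$ is the doubling dimension, and \citet{zbkm} treat vector responses with Laplacian solvers. When $m = 2$, the constraint is again pairwise once the gradients at the samples are added as unknowns \citep{wells, legruyer}. Building on the interpolation algorithms of \citet*{hhm}, \citet{ghmnx} solve the least squares problem in this form by a cutting-plane method. It takes on the order of $d^4n^4$ operations, times logarithms of the accuracy and of the least distance between samples.

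For general $m$, the fast algorithms in the literature concern interpolation. \citet{fk} fit data to prescribed pointwise tolerances in $O(n \log n)$ operations, losing a constant factor in both the norm and the tolerances. \citet{fef11} reduces interpolation with norm within $1+\eps$ of optimal to a linear program, and \citet{fef12} solves that problem for $C^2(\R^2)$ in $C(\eps) n \log n$ operations. \citet{kz} give a closed-form extension when all derivatives are observed. These results do not yield a nearly linear algorithm for \eqref{eq:erm}, in which the fitted values are the unknowns. Nor is a constant factor in the residuals acceptable: when the noise is as large as the signal, even $f = 0$ has empirical risk within a constant factor of the minimum.

In this paper we compute, in nearly linear time, a function $\widehat{f}$ with
\begin{equation}\label{eq:goal}
\|\widehat{f}\| \leq (1+\eps) M \qquad \text{and} \qquad \widehat{R}(\widehat{f}) \leq R^\star + \gamma,
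\end{equation}
where $R^\star$ is the optimal value of \eqref{eq:erm}. Theorem \ref{thm:main} does so for all fixed $m$ and $d$, with work $n \cdot \mathrm{poly}(\log n, 1/\eps, \log(1/\gamma))$ and polylogarithmic query time. Theorem \ref{thm:c11} does so for $m = 2$ with work $\eps^{-O(\lambda)} n \cdot \mathrm{poly}(d, \log n, \log(1/\gamma))$. The logarithmic dependence on $\gamma$ is what statistical applications require, since there $\eps$ can be a constant while $\gamma$ must be a negative power of $n$. We know of no earlier nearly linear algorithm achieving \eqref{eq:goal} for any $m \geq 2$ and $d \geq 2$.

The algorithm splits the samples recursively along thin spherical shells, and sends the points in a shell to both sides. It enforces smoothness only along the paths of the resulting tree, which leaves a convex program of logarithmic treewidth. A solution is turned into a function by averaging, so Jensen's inequality controls the risk. The central estimate, Lemma \ref{lem:glue}, shows that averaging inflates the seminorm by only $O(\log^{2m} n)$. An outer iteration then brings this factor down to $1+\eps$.

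The paper is organized as follows. Sections \ref{sec:jets} and \ref{sec:tools} state the known results that we use. Sections \ref{sec:tree} through \ref{sec:sharpen} develop the relaxation and the outer iteration. We prove the two main theorems in Sections \ref{sec:c11} and \ref{sec:general}, and explain the need for the slack $\eps$ in Section \ref{sec:slack}. Section \ref{sec:stat} derives risk bounds, and a discussion follows.

\subsection{Jets and Extension Theorems}\label{sec:jets}
Derivatives are measured in the Euclidean operator norm. Since they are symmetric tensors, $|\nabla^j f(x)| = \max_{|e| = 1} |\partial_e^j f(x)|$, and $\|f\|$ is the essential supremum of $|\nabla^m f|$. Let $\mP$ be the space of polynomials of degree less than $m$, and let $k := \dim \mP$. The \emph{jet} $J_z f \in \mP$ is the Taylor polynomial of $f$ at $z$. It satisfies
\begin{equation}\label{eq:taylor}
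|\nabla^j (f - J_z f)(x)| \leq \|f\|\, |x - z|^{m-j}, \qquad 0 \leq j < m.
\end{equation}
A \emph{field} on a finite set $Z$ is a family $P = (P_z)_{z \in Z}$ of elements of $\mP$, and $f$ \emph{extends} $P$ if $J_z f = P_z$ for all $z \in Z$.

\begin{thm}[\citealp{whitney}]\label{thm:whitney}
Suppose that a field $P$ on $Z$ satisfies
\[
|\partial^\alpha (P_a - P_b)(a)| \leq |a - b|^{m - |\alpha|} \qquad \text{for all } a, b \in Z \text{ and } |\alpha| < m.
\]
Then $P$ has an extension $f$ with $\|f\| \leq C_W$, where $C_W \geq 1$ depends only on $m$ and $d$.
\end{thm}

When $m = 2$ the least seminorm of an extension is known exactly. For $a \neq b$, put
\[
A(P; a, b) := \frac{(P_b - P_a)(a) + (P_b - P_a)(b)}{|a-b|^2}, \qquad B(P; a, b) := \frac{|\nabla P_a - \nabla P_b|}{|a-b|}.
\]

\begin{thm}[\citealp{wells}; \citealp{legruyer}]\label{thm:wells}
Let $m = 2$ and $M > 0$. A field $P$ on $Z$ has an extension with $\|f\| \leq M$ if and only if $2A(P;a,b) + B(P;a,b)^2/M \leq M$ for all distinct $a, b \in Z$. The least seminorm of an extension is
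\[
\Gamma^1(P; Z) := \max_{a \neq b} \left( |A(P;a,b)| + \sqrt{A(P;a,b)^2 + B(P;a,b)^2} \right).
\]
\end{thm}
\noindent The hypothesis of Theorem \ref{thm:whitney} gives $|A| \leq 2$ and $B \leq \sqrt{d}$, so for $m = 2$ we may take $C_W = 4 + \sqrt{d}$.

\subsection{Algorithmic Tools}\label{sec:tools}
As is usual in this subject, we count operations on exact real numbers: arithmetic, comparisons, square roots, exponentials and logarithms. We also allow random sampling, and integer parts for locating dyadic cubes. Our algorithms always return a correct answer, and their work is bounded in expectation.

We say that $Z$ has \emph{doubling dimension at most} $\lambda$ if every subset of $Z$ is a union of at most $2^\lambda$ sets of at most half its diameter. We always take $\lambda \geq 1$. Every subset of $\R^d$ satisfies this with $\lambda = 4d$. The first tool is the well-separated pair decomposition of \citet{ck}, in its version for doubling metrics.

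\begin{thm}[\citealp{hm}]\label{thm:wspd}
Let $E \subset \R^d$ have $n$ points and doubling dimension at most $\lambda$, and let $0 < \eta \leq 1/2$. With expected work $d\, \eta^{-O(\lambda)} n \log n$, one can find a set $W$ of $\eta^{-O(\lambda)} n$ ordered pairs of distinct points of $E$ with the following property. For all distinct $a, b \in E$, some $(a', b') \in W$ satisfies $|a - a'| + |b - b'| \leq \eta |a - b|$.
\end{thm}

The second tool solves convex programs of small treewidth. Recall that a \emph{tree decomposition} of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is one less than the largest size of a bag.

\begin{thm}[\citealp*{dly}, Theorem 1.3]\label{thm:dly}
Consider minimizing $c \cdot x$ over $x \in \R^p$ subject to $\mathsf{A}x = b$ and $x \in K = \prod_i K_i$. Assume that $\mathsf{A}$ has full row rank, and that each $K_i$ is a convex set of dimension $O(1)$ in which membership can be tested in $O(1)$ time. Join two rows of $\mathsf{A}$ by an edge if both involve the variables of a common block $K_i$. Suppose that we are given a tree decomposition of this graph of width $\omega$, and a solution of $\mathsf{A}x = b$ that is the center of a ball of radius $r$ contained in $K$. Let $D$ be the diameter of $K$. For $0 < \zeta \leq 1/2$, one can find a feasible point whose objective value is within $\zeta |c| D$ of the minimum, in expected time
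\[
\widetilde{O}\left(p\, \omega^2 \log(D/r) \log(D/(r\zeta))\right),
\]
where $\widetilde{O}$ hides polylogarithmic factors.
\end{thm}

\section{\boldmath{$\dot{C}^{m-1,1}(\R^d)$} Regression}\label{sec:reg}
The input consists of a set $E$ of $n \geq 3$ points, a radius $M > 0$, and continuous convex losses $\ell_a: [-Y, Y] \rightarrow [-L, L]$ that can be evaluated at unit cost. The tolerances satisfy $0 < \eps \leq 1/2$ and $0 < \gamma \leq L$. The optimal value in \eqref{eq:goal} is
\[
R^\star := \inf_{f \in \mF_M} \widehat{R}(f), \qquad \mF_M := \set{f \mid \|f\| \leq M \text{ and } |f(a)| \leq Y \text{ for all } a \in E}.
\]
The work will depend on $Y$ only through $\log L$. For least squares, we take $Y = |y|$, the Euclidean norm of the response vector, and $L = 4|y|^2$. The bound $Y$ then has no effect on $R^\star$. Indeed, for any $f$, the point of the segment $[0, f|_E]$ nearest to $y$ has norm at most $|y|$.

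Replacing $\ell_a(t)$ by $\ell_a(Mt)$ and $Y$ by $Y/M$, we assume in the proofs of Sections \ref{sec:tree} through \ref{sec:general} that $M = 1$. We work with fields on a set $Z \supseteq E$ that has $N$ points and doubling dimension at most $\lambda$. Let $\mK_t$ be the set of fields on $Z$ that have an extension of seminorm at most $t$. This set is convex and symmetric. A field $P$ is \emph{$\gamma$-optimal} if $|P_a(a)| \leq Y$ on $E$ and
\[
\frac{1}{n} \sum_{a \in E} \ell_a(P_a(a)) \leq R^\star + \gamma.
\]
This definition imposes no smoothness on $P$, and the $\gamma$-optimal fields form a convex set. In Sections \ref{sec:tree} through \ref{sec:c11}, constants $C$ depend only on $m$.

\subsection{A Tree of Overlapping Shells}\label{sec:tree}
Put
\[
\nu := \tfrac{1}{2}\, 4^{-\lambda}, \qquad H := \lceil \nu^{-1} \log N \rceil.
\]
We split $Z$ by ring separators, found by sampling as in \citet{hm}. The two sides of a split overlap, as they do in the spill trees of \citet{spill}.

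\begin{lem}\label{lem:tree}
With expected work $O(dNH^2)$, one can build a binary tree of depth at most $H$ with at most $6N$ nodes and the following properties. Each node $u$ carries a set $Z_u \subseteq Z$ and a center $c_u \in Z_u$. The root carries $Z$, and a leaf $v$ carries $\set{c_v}$. An internal node $u$ has radii $r_u, s_u$ with $0 < r_u \leq s_u \leq 2r_u - r_u/H$, and its children $u', u''$ carry
\[
Z_{u'} = \set{z \in Z_u \mid |z - c_u| < s_u + r_u/H}, \qquad Z_{u''} = \set{z \in Z_u \mid |z - c_u| > s_u}.
\]
\end{lem}
\begin{proof}
Suppose that $|Z_u| \geq 2$. For $z \in Z_u$, let $2r(z) > 0$ be the least radius of a closed ball about $z$ that contains more than half of $Z_u$. Call $z$ good if the closed ball of radius $r(z)$ about $z$ contains at least $\nu |Z_u|$ points of $Z_u$.

Let $z_0$ minimize $r(\cdot)$. The points of $Z_u$ within $2r(z_0)$ of $z_0$ are covered by at most $4^\lambda$ sets of diameter at most $r(z_0)$. One of these sets has at least $\nu |Z_u|$ points, and all its points are good. Random sampling therefore finds a good point $c_u$ after an expected number of trials at most $1/\nu \leq H$. Each trial costs $O(d|Z_u|)$. Set $r_u = r(c_u)$.

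Divide $(r_u, 2r_u)$ into $H$ equal open intervals. For one of them, say $(s_u, s_u + r_u/H)$, at most $|Z_u|/H$ points of $Z_u$ have their distance from $c_u$ in the interval. Both children are then nonempty, and
\[
|Z_{u'}| \leq |Z_u|/2, \qquad |Z_{u''}| \leq (1 - \nu)|Z_u|, \qquad |Z_{u'}| + |Z_{u''}| \leq (1 + 1/H)|Z_u|.
\]
The first two inequalities bound the depth by $H$. By the third, the sets at any one depth, together with the leaves of smaller depth, have total size at most $(1 + 1/H)^H N \leq 3N$. This bounds both the number of nodes and the work.
\end{proof}

The tree defines a partition of unity. Fix a piecewise polynomial $C^m$ function $\vartheta: \R \rightarrow [0,1]$ that equals $1$ on $(-\infty, 0]$ and $0$ on $[1, \infty)$. For an internal node $u$, let
\[
\theta_u(x) := \vartheta\left(H(|x - c_u| - s_u)/r_u\right), \qquad \text{so that} \quad |\nabla^j \theta_u| \leq C (H/r_u)^j \quad (j \leq m).
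\]
Label the edge $uu'$ by $\theta_u$ and the edge $uu''$ by $1 - \theta_u$. For a leaf $v$, let $\Theta_v$ be the product of the labels on the path from the root to $v$. Then $\Theta_v \geq 0$ and $\sum_v \Theta_v = 1$.

If $z \in Z$ and $z \neq c_v$, then $z$ is discarded along some edge of this path, and the label of that edge has zero jet at $z$. Writing $\mathcal{L}(z)$ for the set of leaves with center $z$, we obtain
\begin{equation}\label{eq:pou}
J_z \Theta_v = 0 \quad \text{for } v \notin \mathcal{L}(z), \qquad \sum_{v \in \mathcal{L}(z)} J_z \Theta_v = 1.
\end{equation}

Now attach a polynomial $p_u \in \mP$ to each node. The family $(p_u)$ is \emph{compatible} if, whenever $u$ is an ancestor of $v$,
\begin{equation}\label{eq:compat}
|\partial^\alpha (p_u - p_v)(x)| \leq |c_u - c_v|^{m - |\alpha|} \qquad \text{for } x \in \set{c_u, c_v} \text{ and } |\alpha| < m.
\end{equation}
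No condition is imposed between different branches, even when they have the same center. We round such a family to the field
\begin{equation}\label{eq:round}
\overline{P}_z := \sum_{v \in \mathcal{L}(z)} J_z(\Theta_v\, p_v), \qquad z \in Z,
\end{equation}
which depends linearly on $(p_u)$.

\begin{lem}\label{lem:glue}
If $(p_u)$ is compatible, then $\overline{P} \in \mK_\kappa$, where $\kappa := C_W (1 + CH^2)^m$.
\end{lem}
\begin{proof}
For each leaf $v$, Theorem \ref{thm:whitney} gives a function $g_v$ with $\|g_v\| \leq C_W$ such that $J_{c_u} g_v = p_u$ for $u = v$ and for all ancestors $u$ of $v$. Repeated centers cause no conflict, since \eqref{eq:compat} forces their polynomials to agree. For an internal node, define recursively
\[
g_u := \theta_u\, g_{u'} + (1 - \theta_u)\, g_{u''}.
\]
The function at the root is $\sum_v \Theta_v g_v$, which extends $\overline{P}$ by \eqref{eq:pou}. Since the depth is at most $H$, it suffices to prove that, for $t \geq 1$,
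\begin{equation}\label{eq:additive}
\max\set{\|g_{u'}\|, \|g_{u''}\|} \leq C_W t^m \quad \Longrightarrow \quad \|g_u\| \leq C_W (t + CH)^m.
\end{equation}

Write $r = r_u$ and $g = g_{u'} - g_{u''}$. Every leaf $v$ below $u$ satisfies $|g_v(x) - p_u(x)| \leq C_W |x - c_u|^m$, by \eqref{eq:taylor}. The numbers $g_{u'}(x)$ and $g_{u''}(x)$ are convex combinations of these values $g_v(x)$. Hence
\begin{equation}\label{eq:sup}
|g(x)| \leq 2C_W (3r)^m \qquad \text{for } |x - c_u| \leq 3r.
\end{equation}
Note that this bound does not involve $t$.

We interpolate between \eqref{eq:sup} and the bound $\|g\| \leq 2C_W t^m$. For a function $\phi$ on $[0, h]$, Taylor's theorem and the equivalence of norms on univariate polynomials of degree less than $m$ give the Landau--Kolmogorov inequality
\[
|\phi^{(i)}(0)| \leq C \left( h^{-i} \sup |\phi| + h^{m-i}\, \Lip(\phi^{(m-1)}) \right), \qquad 0 \leq i < m.
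\]
Let $|x - c_u| \leq 2r$ and $|e| = 1$. Apply the inequality to $g$ on the segment of length $h = r/t$ that leaves $x$ in the direction $e$. This yields
\[
|\partial_e^{m-j} g(x)| \leq C\, C_W\, r^j t^{m-j}, \qquad 1 \leq j \leq m.
\]
The derivatives of $\theta_u$ vanish for $|x - c_u| > 2r$. By the Leibniz rule, almost everywhere in $\R^d$,
\begin{align*}
|\partial_e^m g_u| &\leq \theta_u |\partial_e^m g_{u'}| + (1 - \theta_u)|\partial_e^m g_{u''}| + \sum_{j=1}^m \binom{m}{j} |\partial_e^j \theta_u|\, |\partial_e^{m-j} g| \\
&\leq C_W \Big( t^m + C \sum_{j=1}^m \binom{m}{j} H^j t^{m-j} \Big) \leq C_W (t + CH)^m,
\end{align*}
where we take $C \geq 1$. This proves \eqref{eq:additive}.
\end{proof}

\subsection{Risk Minimization on the Tree}\label{sec:oracle}
We next minimize the risk over compatible families, dividing each loss among the leaves that carry its sample. The program has room for one arbitrary linear constraint, which will be chosen in Section \ref{sec:sharpen}.

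\begin{lem}\label{lem:oracle}
Let $\psi$ be a given linear functional on fields such that $|\psi| \leq 1$ on $\mK_1$. With expected work $C N (Hk)^C \log^C(NL/\gamma)$, one can find a $\gamma$-optimal field $P \in \mK_\kappa$ with $|\psi(P)| \leq 1$.
\end{lem}
\begin{proof}
We first bound the unknowns. Translate so that $0 \in E$, identify polynomials with their coefficient vectors, and let $\Delta := 1 + \max_{z \in Z} |z|$. Let $\Phi: \mP \rightarrow \R^E$ be the evaluation map and $\Phi^+$ its pseudoinverse. Subtracting an element of $\ker \Phi$ from $f \in \mF_1$ changes neither its seminorm nor its values on $E$. In the definition of $R^\star$ we may therefore restrict to $f$ with $J_0 f \perp \ker \Phi$.

For such $f$, \eqref{eq:taylor} gives $|J_0 f| \leq Y + \Delta^m$ on $E$. It also shows that the coefficients of $J_z f$ and $J_0 f$ differ by at most $\Delta^m$ for $z \in Z$. All coefficients of these jets are thus bounded by
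\[
U := \sqrt{n}\, (Y + \Delta^m)\, \|\Phi^+\|_{\mathrm{Frob}} + \Delta^m,
\]
which can be computed in $O(nk^3)$ operations. The size of $U$ will not affect the work.

Consider the convex program
\begin{equation}\label{eq:relax}
\begin{aligned}
\min_{(p_u)} \quad & \frac{1}{n} \sum_{a \in E} \sum_{v \in \mathcal{L}(a)} \Theta_v(a)\, \ell_a(p_v(a)) \\
\text{s.t.} \quad & (p_u) \text{ is compatible and has coefficients in } [-U, U], \\
& |p_v(a)| \leq Y \text{ for } a \in E,\ v \in \mathcal{L}(a), \qquad |\psi(\overline{P})| \leq 1.
\end{aligned}
\end{equation}
For $f$ as above, take $p_u = J_{c_u} f$. This family is compatible by \eqref{eq:taylor}, and $\overline{P}_z = J_z f$ by \eqref{eq:pou}. It is therefore feasible, with objective value $\widehat{R}(f)$. So the minimum of \eqref{eq:relax} is at most $R^\star$.

Conversely, let $(p_u)$ be feasible. Lemma \ref{lem:glue} gives $\overline{P} \in \mK_\kappa$. Moreover, $\overline{P}_a(a) = \sum_{v \in \mathcal{L}(a)} \Theta_v(a) p_v(a)$ is a convex combination. It lies in $[-Y, Y]$, and by Jensen's inequality the risk of $\overline{P}$ is at most the objective value of $(p_u)$. It remains to solve \eqref{eq:relax} to additive error $\gamma$.

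We put the program in the form of Theorem \ref{thm:dly}. If a node has the same center as an ancestor, use the same unknown polynomial for both, and omit the constraints \eqref{eq:compat} whose right side is zero. Give each node $v$ the following variables and equations.
\begin{enumerate}[label=(\alph*)]
\item There is a private copy, divided by $U$ and confined to $[-1,1]$, of each unknown coefficient belonging to $v$ or to an ancestor. One equation identifies each inherited copy with the parent's copy.
\item For each inequality \eqref{eq:compat} between $v$ and an ancestor, there is a variable in $[-1,1]$. One equation sets it equal to $\partial^\alpha(p_u - p_v)(x)/|c_u - c_v|^{m-|\alpha|}$, written in terms of the copies at $v$.
\item If $v \in \mathcal{L}(a)$ with $a \in E$, there is a block $(t_v, h_v)$ in the convex set
\[
\set{(t, h) \mid |t| \leq 1,\ \ell_a(Yt)/L \leq h \leq 3},
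\]
and one equation $t_v = p_v(a)/Y$.
\end{enumerate}
One final equation sets a new variable in $[-1,1]$ equal to $\psi(\overline{P})$. Its coefficients are found from \eqref{eq:round} by multiplying at most $H$ jets for each leaf. The objective is $(L/n) \sum_{a} \sum_{v \in \mathcal{L}(a)} \Theta_v(a) h_v$, whose coefficient vector has norm at most $L$.

There are $O(NHk)$ variables. Listed from the root downward, each equation introduces a new variable, so the rows are independent. Assign to $v$ the bag consisting of the equations of $v$, those of its children, and the final equation. All equations involving a block of $v$ lie in this bag. An equation of $v$ occurs only in the bags of $v$ and its parent, and the final equation occurs in every bag. This is a tree decomposition of width $O(Hk)$.

Finally, setting every $h_v = 2$ and all other variables to zero solves the equations. The unit ball about this point lies in the product of the blocks, which has diameter $D = O(\sqrt{NHk})$. Theorem \ref{thm:dly}, with $r = 1$ and $\zeta$ a small multiple of $\gamma/(L\sqrt{NHk})$, gives the stated work.
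\end{proof}

\subsection{Reducing the Seminorm}\label{sec:sharpen}
Lemma \ref{lem:oracle} can enforce any one linear consequence of the smoothness constraint, while violating the others by at most the factor $\kappa$. Averaging its outputs enforces many constraints at once. This is the potential method of \citet*{pst}, which we run with the step rule of \citet{fw}. \citet{sherman} uses a coarse approximation in a similar way for network flows.

\begin{lem}\label{lem:sharpen}
Let $q_1, \ldots, q_p$ be smooth convex functions on fields such that $q_j \leq 0$ on $\mK_1$. Suppose that, for all $P, P' \in \mK_\kappa$, the first two derivatives of $t \mapsto q_j(P + t(P' - P))$ are bounded in absolute value by $V \geq 1$ on $[0,1]$. Let $0 < \tau < 1$. One can find a $\gamma$-optimal field $P \in \mK_\kappa$ with $\max_j q_j(P) \leq 2\tau$ in
\[
\lceil 4V^2 \tau^{-2} \log(3p) \rceil
\]
rounds. Each round evaluates the $q_j$ and their gradients at one field, and calls Lemma \ref{lem:oracle} once.
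\end{lem}
\begin{proof}
Let $\beta := \tau^{-1}\log(3p)$ and $\Psi := \beta^{-1} \log \sum_j e^{\beta q_j}$. The function $\Psi$ is convex, and
\[
\max_j q_j \leq \Psi < \max_j q_j + \tau.
\]
Along a segment as in the statement, its second derivative is a weighted mean of the $q_j''$ plus $\beta$ times a weighted variance of the $q_j'$. It is therefore at most $V + \beta V^2 \leq 2\beta V^2$.

Start from $P^0 = 0$. Given $P^i \in \mK_\kappa$, put
\[
b_i := \tau - \Psi(P^i) + \nabla \Psi(P^i) \cdot P^i.
\]
For $G \in \mK_1$, convexity gives $\Psi(P^i) + \nabla \Psi(P^i) \cdot (G - P^i) \leq \Psi(G) < \tau$, that is, $\nabla \Psi(P^i) \cdot G < b_i$. Taking $G = 0$ shows that $b_i > 0$. Since $\mK_1$ is symmetric, Lemma \ref{lem:oracle} applies to $\psi = \nabla \Psi(P^i)/b_i$. Let $G^i$ be its output, and set
\[
P^{i+1} := (1 - \alpha_i) P^i + \alpha_i G^i, \qquad \alpha_i := \frac{2}{i+2}.
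\]
As $\alpha_0 = 1$, each $P^i$ with $i \geq 1$ is a convex combination of $G^0, \ldots, G^{i-1}$. It is therefore $\gamma$-optimal and lies in $\mK_\kappa$.

Let $e_i := \Psi(P^i) - \tau$. The inequality $\psi(G^i) \leq 1$ says that $\nabla \Psi(P^i) \cdot (G^i - P^i) \leq -e_i$. By Taylor's theorem,
\[
e_{i+1} \leq (1 - \alpha_i) e_i + \alpha_i^2 \beta V^2.
\]
Induction gives $e_i \leq 4\beta V^2/(i+2)$ for $i \geq 1$. After the stated number of rounds, $\Psi(P^i) \leq 2\tau$.
\end{proof}

\subsection{\boldmath{$\dot{C}^{1,1}(\R^d)$} Regression in High Dimension}\label{sec:c11}
For $m = 2$, Theorem \ref{thm:wells} supplies the functions $q_j$, and we can take $Z = E$. Following \citet{hhm}, we keep only well-separated pairs. This gives the first main theorem.

\begin{thm}\label{thm:c11}
Let $m = 2$, and suppose that $E \subset \R^d$ has doubling dimension at most a given number $\lambda$. There are an absolute constant $C$ and an algorithm with expected work at most
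\[
C\, d^{C} \eps^{-C\lambda}\, n \log^C(nL/\gamma)
\]
that computes a field $P$ on $E$ such that
\[
\Gamma^1(P; E) \leq (1+\eps) M \qquad \text{and} \qquad \frac{1}{n}\sum_{a \in E} \ell_a(P_a(a)) \leq R^\star + \gamma.
\]
In particular, Wells' extension of $P$ satisfies \eqref{eq:goal}.
\end{thm}
\begin{proof}
Let $W$ be given by Theorem \ref{thm:wspd}, for a value $\eta$ chosen below, and add the reverse of each pair. For $(a, b) \in W$, define the convex quadratic function
\[
q_{ab}(P) := 2A(P; a, b) + B(P; a, b)^2 - 1.
\]
By Theorem \ref{thm:wells}, $q_{ab} \leq 0$ on $\mK_1$, while $2|A| \leq t$ and $B \leq t$ on $\mK_t$. Differences of elements of $\mK_\kappa$ lie in $\mK_{2\kappa}$, so Lemma \ref{lem:sharpen} applies with $V = 8\kappa^2$. Take $\tau = \eps/8$, and let $P$ be the output.

Since $A$ is antisymmetric in $a$ and $b$, we have $2|A| + B^2 \leq 1 + \eps/4$ on $W$. Hence also $2|A| + B^2/(1 + \eps/4) \leq 1 + \eps/4$, which means that
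\begin{equation}\label{eq:onW}
|A| + \sqrt{A^2 + B^2} \leq 1 + \eps/4 \qquad \text{on } W.
\end{equation}

Let $\Gamma := \Gamma^1(P; E)$, and let $f$ extend $P$ with $\|f\| = \Gamma$. Choose a pair $(a, b)$ attaining the maximum that defines $\Gamma$, and let $(a', b') \in W$ approximate it. The functionals $A$ and $B$ are invariant under subtracting an affine function from $f$, and under the dilations $f(x) \mapsto s^{-2} f(sx)$ applied together with the corresponding dilation of the points. We may thus assume that $J_a f = 0$ and $|a - b| = 1$. On the ball of radius $2$ about $a$, both $f$ and $\nabla f$ are then bounded by $2\Gamma$ and are $2\Gamma$-Lipschitz. So $A$ and $B$ change by at most $C\eta \Gamma$ when $(a,b)$ is replaced by $(a', b')$. By \eqref{eq:onW},
\[
\Gamma \leq 1 + \eps/4 + C\eta\Gamma.
\]
Taking $\eta$ to be a small absolute multiple of $\eps$ gives $\Gamma \leq 1 + \eps$.

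As for the work, we have $k = d+1$, $H \leq C4^\lambda \log n$ and $\kappa \leq C\sqrt{d}\, H^4$. There are $O(\kappa^4 \eps^{-2} \log n)$ rounds. Each costs $O(d(n + |W|))$ operations and one call to Lemma \ref{lem:oracle}. Since $\eps \leq 1/2$, all powers of $2^\lambda$ are absorbed in $\eps^{-C\lambda}$.
\end{proof}

\subsection{Arbitrary Smoothness}\label{sec:general}
For general $m$ we do not have Theorem \ref{thm:wells}. In its place we construct a linear operator that rebuilds a function from finitely many jets, and whose output can be tested at finitely many points. The construction adapts the approach of \citet{fef10, fef11}, including his use of cutoffs that vary slowly across scales. We give a full proof because we need polynomial dependence on the accuracy. In this section, constants $c$ and $C$ depend only on $m$ and $d$, and $\asymp$ means equality up to such constants.

\begin{lem}\label{lem:operator}
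Let $0 < \eta \leq 1/2$. With expected work $C\eta^{-C} n \log^C n$, one can construct sets $Z, X \supseteq E$ of size at most $C\eta^{-C} n$ and a linear operator $T: \dot{C}^{m-1,1}(\R^d) \rightarrow C^{m+1}_{\mathrm{loc}}(\R^d)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $Tf = f$ on $E$;
\item $\|Tf\| \leq (1 + C\eta)\|f\|$;
\item $\|Tf\| \leq \max_{x \in X} |\nabla^m Tf(x)| + C\eta \|f\|$;
\item $Tf$ depends only on the jets of $f$ on $Z$. Given $x \in \R^d$, one can express the derivatives of $Tf$ at $x$ of order at most $m$ in terms of $C\eta^{-C}$ of these jets, using $C\eta^{-C} \log^C n$ operations.
\end{enumerate}
\end{lem}
\begin{proof}
By linearity, it suffices to prove the estimates when $\|f\| \leq 1$. Write $\delta(x) := \mathrm{dist}(x, E)$.

\emph{Step 1: Whitney cubes.} A Whitney cube is a maximal closed dyadic cube $Q$ whose concentric triple $3Q$ misses $E$. Let $x_Q$ be its center and $\delta_Q$ its side length, and put $Q^* := \frac{3}{2}Q$. The triple of the parent of $Q$ contains a point $a_Q \in E$, so $\delta(x) \asymp \delta_Q$ on $Q^*$. It follows that the cubes $Q^*$ have bounded overlap. Normalizing a fixed piecewise polynomial bump on each of them gives a $C^{m+1}$ partition of unity $(\varphi_Q)$ on $\R^d \setminus E$, with $\varphi_Q \geq 0$ supported in $Q^*$ and $|\nabla^j \varphi_Q| \leq C\delta_Q^{-j}$ for $j \leq m+1$.

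We do not store these infinitely many cubes. After $Cn\log^C n$ work, a range tree \citep{bentley} decides whether a given cube is a Whitney cube and returns $a_Q$, in $C\log^C n$ operations. An approximate nearest neighbor query \citep{arya} finds $\delta(x)$ within a factor of $2$ at no greater cost. We can therefore list the cubes with $x \in Q^*$ in $C \log^C n$ operations.

\emph{Step 2: local smoothing.} Let $\phi$ be the probability density proportional to $\prod_i (1 - x_i^2)_+^{m+3}$, and let $h := \eta^{m+2}$. For $x \in Q^*$, define
\[
S_Q f(x) := J_{x_Q} f(x) + \Big(\frac{h}{\eta}\Big)^d \sum_{z \in Z_Q} \phi\Big(\frac{x - z}{\eta \delta_Q}\Big) (f - J_{x_Q} f)(z), \qquad Z_Q := (x_Q + h\delta_Q \mathbb{Z}^d) \cap 3Q.
\]
We claim that, on $Q^*$,
\begin{equation}\label{eq:smooth}
|\nabla^j (S_Q f - f)| \leq C\eta \delta_Q^{m-j} \quad (j < m), \qquad |\nabla^m S_Q f| \leq 1 + C\eta, \qquad |\nabla^{m+1} S_Q f| \leq \frac{C}{\eta \delta_Q}.
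\end{equation}
By scaling, assume that $\delta_Q = 1$. The function $g := f - J_{x_Q} f$ has $\|g\| \leq 1$, and its derivatives of order at most $m$ are bounded by $C$ on $3Q$. If the sum is replaced by the convolution $\phi_\eta * g$, where $\phi_\eta = \eta^{-d}\phi(\cdot/\eta)$, then \eqref{eq:smooth} consists of the standard bounds for mollification. The sum is a Riemann sum for this convolution. For $j \leq m+1$, the integrand $z \mapsto \nabla^j \phi_\eta(x - z) g(z)$ has Lipschitz constant at most $C\eta^{-d-j-1}$ and is supported in a cube of side $2\eta$. The error in the $j$th derivative is thus at most $Ch\eta^{-j-1} = C\eta^{m+1-j}$, which proves the claim.

\emph{Step 3: active cubes.} We will smooth only at scales close to a distance between nearby samples. For $x \notin E$, put
\[
\rho(x) := \min_{a \neq b \in E} \frac{(|x - a| + |x - b|)^2}{\delta(x)\, |a - b|}.
\]
For $x \in Q^*$ and $a \in E$ we have $|x - a| \asymp |x_Q - a|$, so $\rho(x) \asymp \rho(x_Q)$. Let $W$ be given by Theorem \ref{thm:wspd} with accuracy $1/2$, so that $|W| \leq Cn$. Fix $C_0$ such that $2\delta(x_Q) \leq C_0 \delta_Q$ for all Whitney cubes, and define
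\[
\rho_Q := \min \set{ \frac{(|x_Q - a| + |x_Q - b|)^2}{\delta_Q\, |a - b|} \;\Big|\; (a,b) \in W,\ |x_Q - a| \leq C_0 \delta_Q }.
\]

We claim that $\rho_Q \asymp \rho(x_Q)$. The lower bound on $\rho_Q$ is immediate. For the upper bound, write $x = x_Q$, $\delta = \delta(x)$ and $\rho = \rho(x)$. Let $(a, b)$ attain $\rho$, and let $s = |x - a| + |x - b|$. From $s^2 = \rho \delta |a - b|$ and $s \geq \max\set{2\delta, |a - b|}$ we get
\[
\rho \geq 2, \qquad s \leq \rho\delta, \qquad |a - b| \geq 4\delta/\rho.
\]
Let $a_0 \in E$ be nearest to $x$. One of $a, b$ has distance from $a_0$ in $[2\delta/\rho, 2\rho\delta]$. Let $b_0$ be nearest to $a_0$ among the points of $E$ at distance at least $2\delta/\rho$ from it, and let $(a', b') \in W$ approximate $(a_0, b_0)$. Since $|a' - a_0| < |b_0 - a_0|$, the choice of $b_0$ forces $|a' - a_0| < 2\delta/\rho \leq \delta$. Hence $|x - a'| \leq 2\delta$. Also $t := |a' - b'|$ lies in $[\delta/\rho, 3\rho\delta]$. Therefore $\rho_Q \leq C(4\delta + t)^2/(\delta t) \leq C\rho$, as claimed.

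Now set
\[
\chi_Q := \min\set{1, \max\set{0, \eta \log_2 \rho_Q - 1}}.
\]
By the claim, $|\chi_Q - \chi_{Q'}| \leq C\eta$ whenever $Q^*$ and $Q'^*$ intersect. Call $Q$ \emph{active} if $\chi_Q < 1$, that is, if $\rho_Q < 2^{2/\eta}$. The pair attaining $\rho_Q$ for an active cube satisfies
\[
|x_Q - a| \leq C_0 \delta_Q \qquad \text{and} \qquad c\,2^{-2/\eta} \leq |a - b|/\delta_Q \leq C\,2^{2/\eta}.
\]
For each pair in $W$, at most $C/\eta$ dyadic cubes meet these conditions. By listing, testing and sorting these candidates, we find all active cubes and their values $\rho_Q$ in $C\eta^{-C} n \log^C n$ operations. There are at most $Cn/\eta$ of them.

\emph{Step 4: the operator.} Let $Z$ be the union of $E$ and the sets $Z_Q$ of the active cubes. Let $X$ be the union of $E$ and a grid of spacing $\eta^2 \delta_Q$ in each active cube. Define $Tf := f$ on $E$, and elsewhere
\[
Tf := \sum_Q \varphi_Q f_Q, \qquad f_Q := (1 - \chi_Q) S_Q f + \chi_Q J_{a_Q} f.
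\]
As $x$ tends to a point $a \in E$, we have $\rho(x) \rightarrow \infty$. All cubes sufficiently close to $a$ thus have $\chi_Q = 1$ and $a_Q = a$, so $Tf = J_a f$ near $a$. This shows that $Tf$ is $C^{m+1}$, and (i) and (iv) follow from the construction.

Fix a Whitney cube $Q$, a point $x \in Q$, and a cube $Q'$ with $x \in Q'^*$. We show that
\begin{equation}\label{eq:neighbors}
|\nabla^j (f_{Q'} - f_Q)(x)| \leq C\eta \delta_Q^{m-j}, \qquad j < m.
\end{equation}
We have
\begin{align*}
f_{Q'} - f_Q = {}& (1 - \chi_{Q'})(S_{Q'} f - f) - (1 - \chi_Q)(S_Q f - f) \\
&+ (\chi_{Q'} - \chi_Q)(J_{a_{Q'}} f - f) + \chi_Q (J_{a_{Q'}} f - J_{a_Q} f).
\end{align*}
The first three terms obey the bound by \eqref{eq:smooth} and \eqref{eq:taylor}. The last vanishes unless $\chi_Q > 0$ and $a_Q \neq a_{Q'}$. In that case
\[
c\,2^{1/\eta} \leq \rho(x) \leq C\delta_Q/|a_Q - a_{Q'}|,
\]
so $|a_Q - a_{Q'}| \leq C\eta\delta_Q$. By \eqref{eq:taylor}, the $i$th derivative of the polynomial $J_{a_{Q'}} f - J_{a_Q} f$ at $a_Q$ is at most $C\eta\delta_Q^{m-i}$. Expanding about $a_Q$ gives \eqref{eq:neighbors}.

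Near $x$ we have $Tf = f_Q + \sum_{Q'} \varphi_{Q'} (f_{Q'} - f_Q)$. The Leibniz rule, \eqref{eq:smooth} and \eqref{eq:neighbors} give
\[
\Big| \nabla^m Tf(x) - \sum_{Q'} \varphi_{Q'}(x) (1 - \chi_{Q'}) \nabla^m S_{Q'} f(x) \Big| \leq C\eta, \qquad |\nabla^{m+1} Tf(x)| \leq \frac{C}{\eta\delta_Q}.
\]
The first bound and \eqref{eq:smooth} prove (ii). If $Q$ is not active, then every $1 - \chi_{Q'}$ in the sum is at most $C\eta$, so $|\nabla^m Tf(x)| \leq C\eta$. If $Q$ is active, the second bound shows that $\nabla^m Tf(x)$ is within $C\eta$ of its value at a point of $X \cap Q$. This proves (iii).
\end{proof}

We can now prove the second main theorem.

\begin{thm}\label{thm:main}
For all $m, d \geq 1$ there are a constant $C$ and an algorithm with the following property. For any set $E \subset \R^d$ of $n$ points and any convex losses as above, it performs expected work at most
\[
C\, \eps^{-C}\, n \log^C(nL/\gamma)
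\]
and outputs a representation of a function $\widehat{f}: \R^d \rightarrow \R$ such that
\[
\|\widehat{f}\| \leq (1 + \eps) M \qquad \text{and} \qquad \widehat{R}(\widehat{f}) \leq R^\star + \gamma.
\]
Given $x \in \R^d$, the derivatives of $\widehat{f}$ at $x$ of orders $0$ through $m$ can then be computed in $C\eps^{-C}\log^C n$ operations.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:operator} with $\eta := c_0 (\eps/\log n)^{2m+1}$, where $c_0$ is a small constant. Build the tree on the resulting set $Z$, with $\lambda = 4d$. Then $\kappa \leq C\log^{2m}(n/\eta)$, and so
\begin{equation}\label{eq:etakappa}
\eta\kappa \leq C\eta \log^{2m} n + C\sqrt{\eta} \leq C\sqrt{c_0}\, \eps.
\end{equation}
By part (iv), $T$ acts on fields on $Z$. Let $C_1$ be the constant in part (ii). For $x \in X$, and $e$ in an $\eta$-net of the unit sphere, consider the affine functions
\[
q_{x, e, \pm}(P) := \pm \partial_e^m TP(x) - (1 + C_1\eta).
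\]
By (ii), they are nonpositive on $\mK_1$ and satisfy the hypothesis of Lemma \ref{lem:sharpen} with $V = C\kappa$. Take $\tau = \eps/8$, let $P \in \mK_\kappa$ be the output of that lemma, and set $\widehat{f} := TP$.

The risk bound follows from (i), since $P$ is $\gamma$-optimal. By (ii), $\|\widehat{f}\| \leq C\kappa$, so replacing a unit vector $e$ by a nearest point of the net changes $\partial_e^m \widehat{f}$ by at most $C\eta\kappa$. Part (iii) now gives
\[
\|\widehat{f}\| \leq 1 + C_1\eta + \eps/4 + C\eta\kappa.
\]
By \eqref{eq:etakappa}, this is at most $1 + \eps$ when $c_0$ is small enough.

There are at most $C\eta^{-C} n$ functions $q_{x,e,\pm}$, each involving at most $C\eta^{-C}$ jets. The quantities $1/\eta$, $H$, $\kappa$ and the number of rounds are bounded by polynomials in $\eps^{-1}\log n$. The bound on the work follows from Lemma \ref{lem:oracle}, and the bound for queries from (iv).
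\end{proof}

Both theorems also apply to structural risk minimization with an increasing penalty $\Omega$. Run the algorithm at the radii $M_j = (1+\eps)^j M_0$ for $0 \leq j \leq J$, and select the output $\widehat{f}_j$ that minimizes $\widehat{R}(\widehat{f}_j) + \Omega((1+\eps)M_j)$. For every $f \in \mF_{M_J}$ with $\|f\| \geq M_0$, comparison with the least radius $M_j \geq \|f\|$ shows that the selected function satisfies
\[
\widehat{R}(\widehat{f}) + \Omega(\|\widehat{f}\|) \leq \widehat{R}(f) + \Omega\left((1+\eps)^2 \|f\|\right) + \gamma.
\]

\subsection{The Slack in the Seminorm}\label{sec:slack}
Our bounds are polylogarithmic in $1/\gamma$ but polynomial in $1/\eps$. The following reduction explains the difference.

\begin{prop}\label{prop:bcp}
Let $S_0, S_1 \subset \mathbb{Z}^d$ be disjoint nonempty finite sets at distance $D$, and let $t \geq 1$ be an integer. Whether $D^2 \leq t$ can be decided from one solution of \eqref{eq:goal} with $m = 2$ and squared loss, on $n = (d+1)(|S_0| + |S_1|)$ points, where $1/\eps$ and $1/\gamma$ are polynomial in $n$, $d$ and $t$.
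\end{prop}
\begin{proof}
Let $h = 1/(100dt^2)$. For $a \in S_i$, place the response $i$ at $a$ and at the $d$ points $a + he_j$, where the $e_j$ are the coordinate vectors. Take $M = 4/(t + 1/2)$, $\eps = 1/(100t)$ and $\gamma = h^4/n$. We show that $\widehat{R}(\widehat{f}) \leq \gamma$ if and only if $D^2 > t$.

If $D^2 > t$, then $D^2 \geq t+1$. The field of constant polynomials equal to the responses has $\Gamma^1 \leq 4/(D - 2h)^2 \leq M$. So $R^\star = 0$ and $\widehat{R}(\widehat{f}) \leq \gamma$.

Suppose instead that $D^2 \leq t$ and $\widehat{R}(\widehat{f}) \leq \gamma$. Every residual is at most $h^2$ and $\|\widehat{f}\| \leq 4$, so Taylor's theorem gives $|\nabla \widehat{f}| \leq 4h\sqrt{d}$ on $S_0 \cup S_1$. Theorem \ref{thm:wells}, applied to a closest pair, yields
\[
\|\widehat{f}\| \geq 2|A| \geq \frac{4}{D^2}\left(1 - 2h^2 - 4hD\sqrt{d}\right) \geq \frac{4}{t}\left(1 - \frac{6}{100t}\right) > (1+\eps)M,
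\]
which is a contradiction.
\end{proof}

Binary search over $t$ then solves the bichromatic closest pair problem. Under the Strong Exponential Time Hypothesis, that problem requires time $n^{2-o(1)}$ for $O(\log n)$-bit coordinates in dimension $2^{O(\log^* n)}$ \citep{chen}. Under the same hypothesis, therefore, no algorithm achieves \eqref{eq:goal} on such inputs in $2^{O(d)} n^{1.99} \log^{O(1)}(1/(\eps\gamma))$ bit operations.

\section{Sample Complexity}\label{sec:stat}
We now check that \eqref{eq:goal} is accurate enough for statistical use, even with $\eps = 1/2$. The arguments are standard. Let $E$ be any set of $n$ points in the unit ball, and let $y(a) = f^*(a) + \xi(a)$ with $\|f^*\| \leq M$. Assume that the errors $\xi(a)$ are uncorrelated, with mean $0$ and variance $\sigma^2 > 0$. Write $\|g\|_n^2 := n^{-1}\sum_{a \in E} g(a)^2$, and let $\langle \cdot, \cdot \rangle_n$ be the associated inner product.

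Let $\Pi_j$ be the orthogonal projection onto the functions on $E$ that agree with an element of $\mP$ on each half-open dyadic cube of side $2^{-j}$. Let $j_0 \geq 0$ minimize $\sigma^2 2^{jd}/n + M^2 2^{-2jm}$. The minimum is at most $Cr_n$, where $C$ depends only on $m$ and $d$, and
\[
r_n := M^{2d/(2m+d)} (\sigma^2/n)^{2m/(2m+d)} + \sigma^2/n.
\]
For well-spread samples and Gaussian errors, this has the order in $n$ of the minimax rate \citep{stone}.

\begin{cor}\label{cor:rate}
Run the algorithm of Theorem \ref{thm:main} with squared loss and $\gamma \leq \sigma^2/n$. Then $\E \|\widehat{f} - f^*\|_n^2 \leq Cr_n$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $d < 2m$, and the responses are $y$;
\item $d$ is arbitrary, and the responses are $\Pi_{j_0} y$.
\end{enumerate}
\end{cor}
\begin{proof}
The rank of $\Pi_j$ is at most $C2^{jd}$, so $\E\|\Pi_j \xi\|_n^2 \leq C\sigma^2 2^{jd}/n$. By \eqref{eq:taylor}, $\|g - \Pi_j g\|_n \leq C2^{-jm}\|g\|$ for every $g$.

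For (i), let $g = \widehat{f} - f^*$. By \eqref{eq:goal}, we have $\|g\| \leq 3M$ and $\|g\|_n^2 \leq 2\langle \xi, g \rangle_n + \gamma$. The ranges of the $\Pi_j$ are nested, so
\[
\langle \xi, g \rangle_n = \langle \Pi_{j_0}\xi, g \rangle_n + \sum_{j \geq j_0} \langle \Pi_{j+1}\xi, (\Pi_{j+1} - \Pi_j) g \rangle_n.
\]
By the Cauchy--Schwarz inequality,
\[
\|g\|_n^2 \leq 4\|\Pi_{j_0}\xi\|_n^2 + CM\sum_{j \geq j_0} 2^{-jm}\|\Pi_{j+1}\xi\|_n + 2\gamma.
\]
As $d < 2m$, the middle term has expectation at most $CM2^{-j_0 m} \cdot \sigma 2^{j_0 d/2}/\sqrt{n} \leq Cr_n$. The other two terms also have expectation at most $Cr_n$.

For (ii), let $\widetilde{y} = \Pi_{j_0} y$. Then $\E\|\widetilde{y} - f^*\|_n^2 \leq Cr_n$. By \eqref{eq:goal} and the triangle inequality, $\|\widehat{f} - f^*\|_n \leq 2\|\widetilde{y} - f^*\|_n + \sqrt{\gamma}$.
\end{proof}

\section{Discussion}
We have shown that convex empirical risk minimization over a ball of $\dot{C}^{m-1,1}(\R^d)$ takes nearly linear time, provided that the radius may be exceeded by a factor of $1+\eps$. The result holds for every smoothness and every fixed dimension, with no assumption on the sample locations. For $\dot{C}^{1,1}(\R^d)$, only the doubling dimension of the samples enters exponentially. The analytic reason is the additive recursion \eqref{eq:additive}: averaging preserves bounds on function values, and interpolation then makes the $m$th root of the seminorm grow only linearly with the depth of the tree.

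These are complexity bounds in exact arithmetic. The powers of $\log n$ and $1/\eps$ are large, and we have not implemented the algorithm. It would be useful to know whether a simpler solver for \eqref{eq:relax} performs well in practice. Our use of Jensen's inequality also requires that the losses depend only on function values, so the case of noisy observations of derivatives remains open.

\end{document}
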